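# Minimum Number of Monochromatic Triangles in Edge Colorings of a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order term in Goodman's theorem for sparse random graphs. If $p\to0$ and $np^2\to\infty$, then with high probability the minimum number of monochromatic triangles in a two-coloring of the edges of $\mathbb G(n,p)$ is
$$\frac{n^3p^3}{24}-\Big(\frac{\mathsf P_*}{4\sqrt2}+o(1)\Big)n^{5/2}p^2,$$
where $\mathsf P_*$ is the ground state energy of the Sherrington–Kirkpatrick model. In the same range of $p$, every coloring within $o(n^{5/2}p^2)$ of the minimum is quasirandom, in contrast with the complete graph. The main step is a universality result for a spin system in which the same random edges serve as spins and as couplings.

## 1. Introduction

Goodman [12] showed that the number of monochromatic triangles in a red–blue coloring of the edges of $K_n$ is determined by the red degrees. At least a $1/4-o(1)$ fraction of the triangles is monochromatic, and this fraction is attained whenever every vertex sees about equally many red and blue edges. The extremal family is therefore large. It contains the random coloring, and also the coloring whose red graph consists of two disjoint cliques of equal size.

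Dandi, Gamarnik and Zhu [8] asked what becomes of this result in a random graph. They studied colorings of the *vertices*, at densities where the number of copies of the target graph is linear in $n$. There the copies can be coupled with independent hyperedges, and spin glass methods apply. In this paper we treat Goodman's original problem, in which the *edges* are colored.

Let $t(G)$ be the number of triangles of a graph $G$. For $\sigma\in\{\pm1\}^{E(G)}$ let $\operatorname{mono}(\sigma)$ be the number of monochromatic triangles, and put $\operatorname{MinE}(G)=\min_\sigma\operatorname{mono}(\sigma)$. We write whp for "with probability tending to one".

For $G=\mathbb G(n,p)$, the threshold for $\operatorname{MinE}(G)>0$ has order $n^{-1/2}$ [17] and is sharp [11]. When $np^2\to\infty$, transference theorems give $\operatorname{MinE}(G)=(1/4+o(1))t(G)$ [6, 7]. Lee, Lee and Seo [16] recently proved a sharp threshold for each fraction strictly between $0$ and $1/4$. Applying Goodman's argument inside vertex neighborhoods, as in [10, 19], bounds the deficit $t(G)/4-\operatorname{MinE}(G)$ by $O(n^{5/2}p^2)$. To our knowledge its leading constant has not been determined before.

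To state the answer, define the Sherrington–Kirkpatrick (SK) Hamiltonian
$$\mathrm{SK}_m(\tau)=m^{-1/2}\sum_{i<j}g_{ij}\tau_i\tau_j,\qquad \tau\in\{\pm1\}^m,$$
with independent standard Gaussians $g_{ij}$. The limits
$$\mathcal P(\beta)=\lim_{m\to\infty}\frac1{\beta m}\mathbb E\log\sum_\tau e^{\beta\,\mathrm{SK}_m(\tau)},\qquad \mathsf P_*=\lim_{\beta\to\infty}\mathcal P(\beta)\approx0.7632$$
exist and are given by the Parisi formula [14, 20].

**Theorem 1.1.** *Suppose that $p\to0$ and $np^2\to\infty$. Then whp*
$$\operatorname{MinE}(\mathbb G(n,p))=\frac{n^3p^3}{24}-\Big(\frac{\mathsf P_*}{4\sqrt2}+o(1)\Big)n^{5/2}p^2 .$$

No relation between the two rates is assumed. At the scale of the Ramsey threshold we obtain an edge counterpart of the large-$c$ expansion in [8].

**Corollary 1.2.** *For every $\eta>0$ there is $c_0$ such that, for each fixed $c\ge c_0$, whp*
$$\Big|n^{-3/2}\operatorname{MinE}(\mathbb G(n,c/\sqrt n))-\frac{c^3}{24}+\frac{\mathsf P_*}{4\sqrt2}c^2\Big|\le\eta c^2 .$$

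Our next result shows that the second-order term singles out the quasirandom members of Goodman's extremal family. Let $X$ be the symmetric matrix equal to $\sigma_{uv}$ on edges and to $0$ elsewhere, and put
$$\operatorname{disc}(\sigma)=\frac1{n^2p}\max_{x,x'\in\{\pm1\}^n}x^{\mathsf T}Xx'.$$
Between any two vertex sets, the numbers of red and blue edges differ by at most $\operatorname{disc}(\sigma)n^2p$.

**Theorem 1.3.** *Suppose that $p\to0$ and $np^2\to\infty$. Then whp every edge coloring $\sigma$ of $\mathbb G(n,p)$ satisfies*
$$\operatorname{mono}(\sigma)\ge\frac{n^3p^3}{24}-\Big(\mathsf P_*-\frac{\operatorname{disc}(\sigma)^2}{4}+o(1)\Big)\frac{n^{5/2}p^2}{4\sqrt2},$$
*where $o(1)$ is uniform in $\sigma$.*

A vertex coloring $\tau$ induces the edge coloring $\sigma_{uv}=\tau_u\tau_v$, which has the same monochromatic triangles. Such a coloring has discrepancy $1+o(1)$, so it is not optimal in a sparse graph. For fixed $p$ close to $1$ the situation is different.

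**Proposition 1.4.** *Fix $p\in(0,1)$ and let $G=\mathbb G(n,p)$. Then whp*
$$\sqrt p-o(1)\le\frac{t(G)/4-\operatorname{MinE}(G)}{\frac14\mathsf P_*\sqrt{1-p}\;n^{5/2}p^2}\le1+o(1),$$
*and a coloring induced by a vertex coloring achieves the lower bound.*

In particular, the assumption $p\to0$ in Theorem 1.1 cannot be dropped. We do not determine the exact constant for fixed $p$, or for $p=c/\sqrt n$ with fixed $c$.

The constant $\mathsf P_*$ entered extremal problems on random graphs through the work of Dembo, Montanari and Sen [9] on cuts. That work, its extension [18], and the application in [8] replace independent random couplings by Gaussian ones. Two new difficulties arise here.

First, an edge is a spin, and it is also the coupling between the other two sides of each triangle containing it. The couplings therefore cannot be replaced one at a time. We instead prove an approximate Gaussian integration by parts formula that holds for all colorings simultaneously.

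Second, the resulting Gaussian model is not the SK model. Macroscopic structure in a coloring creates additional random fields, which the coloring might exploit. We show that it recovers at most half of the cost of that structure. This uses a bound on the susceptibility of the SK model derived from results of Auffinger and Chen [2]. To construct good colorings we use a concavity principle that we take from Aronow, Lopatto, Marinari and Parisi [1].

**Organization.** Section 2 approximates colorings by bounded dense matrices. Section 3 reduces the problem to a Gaussian spin glass, and Section 4 computes its value. The results above are proved in Section 5.

## 2. Dense approximations of colorings

Except where stated otherwise, $G=\mathbb G(n,p)$, $E=E(G)$, and
$$p\to0,\qquad d=np^2\to\infty,\qquad N=n^2p/2 .$$
When we say that a family of quantities is whp $o(N)$, we mean that its supremum divided by $N$ tends to zero in probability, and similarly for other scales. Constants $C$ may change from line to line.

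Let $A$ be the adjacency matrix and $B=A-\mathbb EA$. We identify a coloring $\sigma$ with its matrix $X$, and call $X$ a *signing*. The entrywise product $X\circ X'$ of signings is a signing. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $|M|_2=\|M\|_F/n$, also for arrays with vector entries. The coordinate projection onto $I\subset[n]$ is $\Pi_I$. The neighborhood of $u$ is $\partial u$, and $D_{uw}=|\partial u\cap\partial w|$.

We use the following standard facts. Since $np\ge\sqrt n$ for large $n$, all degrees are $(1+o(1))np$ outside an event of superpolynomially small probability. For $u\ne w$, the variable $D_{uw}$ is independent of $A_{uw}$ and $\mathbb E(D_{uw}/d-1)^2\to0$. By [3], $\mathbb E\|\epsilon\circ A\|\le C\sqrt{np}$ for a symmetric matrix $\epsilon$ of independent random signs. Likewise, whp $\|B\|\le C\sqrt{np}$, and for fixed $k$ a given block of $B$ with sides about $n/k$ has norm at most $C\sqrt{np/k}$.

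Let $\mathcal C$ be the set of symmetric $n\times n$ matrices with entries in $[-1,1]$. The next lemma is a dense model theorem in operator norm. The duality step is familiar from [13].

**Lemma 2.1.** *(i) For every $\rho>0$, the set $\mathcal C$ has a $\rho$-net in operator norm of size at most $\exp(Cn^3/\rho^2)$.*

*(ii) Whp, for every signing $X$ there is $W\in\mathcal C$ with $\|X-pW\|\le C\sqrt{np}$.*

*Proof.* The set $\mathcal C$ lies in the Frobenius ball of radius $n$, and a standard Gaussian symmetric matrix has expected operator norm $O(\sqrt n)$. Part (i) is thus the dual Sudakov inequality [15, Section 3.3].

For (ii), let
$$\Xi=\sup_M\sum_{u\ne v}(A_{uv}-p)|M_{uv}|,$$
with the supremum over symmetric $M$ satisfying $\|M\|_*\le1$. Symmetrization and the contraction principle [15, Theorem 4.12] give $\mathbb E\Xi\le C\,\mathbb E\|\epsilon\circ A\|\le C\sqrt{np}$. Moreover $\Xi$ is a convex $\sqrt2$-Lipschitz function of the edge indicators. By Talagrand's concentration inequality, whp $\Xi\le C\sqrt{np}$.

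On this event, every signing $X$ and every symmetric $M$ satisfy
$$\langle X,M\rangle\le p\sum_{u,v}|M_{uv}|+C\sqrt{np}\,\|M\|_* .$$
The right side is the support function of the compact convex set $\{pW+Y:W\in\mathcal C,\ \|Y\|\le C\sqrt{np}\}$. Hence $X$ belongs to this set. ∎

Fix a deterministic net $\mathcal W$ with $\rho=\sqrt{n/p}$, so that $\log|\mathcal W|=O(N)$. After enlarging $C$, whp every signing has a *model* $W\in\mathcal W$, meaning that $Y=X-pW$ has norm at most $C\sqrt{np}$.

If $\|Y\|,\|Y'\|\le C\sqrt{np}$ and $W\in\mathcal C$, then $\|MM'\|_F\le\|M\|\|M'\|_F$ gives
$$|Y\Pi_IY'|_2\le C\sqrt{d|I|/n},\qquad |pWY'|_2\le C\sqrt{pd}. \tag{2.1}$$
Consequently, signings $X,X'$ with models $W,W'$ satisfy
$$|XX'/d-WW'/n|_2\le C/\sqrt d . \tag{2.2}$$

Because $p\to0$, we can afford union bounds over $\exp(O(N))$ objects, and hence over all colorings.

**Lemma 2.2.** *Let $\mathcal U$ be a set of pairs of vertices. Let $\mathcal F$ be a family determined by the edges of $G$ outside $\mathcal U$, and whp of size $\exp(O(N))$. The following hold whp, with rates that do not depend on $\mathcal U$.*

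*(i) If the members of $\mathcal F$ are sets of pairs, uniformly of size $o(n^2)$, then each contains $o(N)$ elements of $E\cap\mathcal U$.*

*(ii) If they are matrices, then $\sum_{uv\in E\cap\mathcal U}|M_{uv}|=o(\sqrt N)\|M\|_F$ for all $M\in\mathcal F$.*

*Proof.* Condition on the edges outside $\mathcal U$, and fix $\eta>0$. A set of $\delta n^2$ pairs contains at least $\eta N$ edges of $\mathcal U$ with probability at most $(2e\delta/\eta)^{\eta N}$. As $\delta\to0$, a union bound proves (i).

For (ii), at most $N/\eta^2=o(n^2)$ entries of $M$ exceed $\eta\|M\|_F/\sqrt N$ in absolute value. By (i) they meet $o(N)$ edges of $\mathcal U$, and by Cauchy–Schwarz they contribute $o(\sqrt N)\|M\|_F$. The other entries contribute at most $C\eta\sqrt N\|M\|_F$. ∎

For a pair $e=uw$, define the *local field*
$$h_e(\sigma)=-(2d)^{-1/2}(XB+BX)_{uw}.$$
Since $X$ and $B$ have zero diagonal, $h_e$ depends neither on $\sigma_e$ nor on whether $e\in E$.

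**Lemma 2.3.** *Outside an event of superpolynomially small probability, every coloring $\sigma$ and every $F\subset E$ satisfy*
$$\sum_{e\in F}|h_e(\sigma)|\le C\big(\sqrt{|F|N}+N/\sqrt d\big).$$

*Proof.* Fix $u$ and condition on $\partial u$, of size at most $2np$. Let $x\in\{\pm1\}^{\partial u}$, and let $x'\in\{0,\pm1\}^{\partial u}$ have $k$ nonzero entries. Then $x^{\mathsf T}Bx'$ is a sum of independent centered terms bounded by $2$, with variance at most $8kd$. By Bernstein's inequality and a union bound over at most $6^{2np}$ choices,
$$|x^{\mathsf T}Bx'|\le C(\sqrt{kd\,np}+np)$$
for all $x,x'$, except with probability $e^{-np}$. This bounds $\sum_{w:uw\in F}|(XB)_{uw}|$, with $k$ the degree of $u$ in $F$. Sum over $u$ and apply Cauchy–Schwarz. ∎

We also need a coarser approximation. Put $\varepsilon=d^{-1/10}$. Let $\mathcal W_0$ be an $(\varepsilon n/2)$-net of $\mathcal C$ containing the zero matrix, with $\log|\mathcal W_0|=O(n/\varepsilon^2)=o(N)$. By Lemma 2.1, whp the classes
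$$\Omega_W=\{\sigma:\|X-pW\|\le\varepsilon np\},\qquad W\in\mathcal W_0,$$
cover all colorings. The following is a form of the sparse counting lemma for triangles; compare [7].

**Lemma 2.4.** *Whp, for all $W\in\mathcal W_0$ and all $\sigma,\sigma'\in\Omega_W$,*
$$\sum_{u,w}A_{uw}\big|(XX')_{uw}/d-(W^2)_{uw}/n\big|=o(N).$$

*Proof.* Split $[n]$ into $k$ nearly equal parts. Fix distinct parts $U,U'$, and let $J=[n]\setminus(U\cup U')$. We have
$$X\Pi_JX'-p^2W\Pi_JW=(X-pW)\Pi_JX'+pW\Pi_J(X'-pW).$$
In the first term write $X'=pW'+Y'$ using a model, and note that $\|X-pW\|_F\le Cn\sqrt p$. This gives
$$|X\Pi_JX'/d-W\Pi_JW/n|_2\le2\varepsilon+C/\sqrt d\le3\varepsilon .$$

Thus only $O(\varepsilon n^2)$ entries of this difference exceed $\sqrt\varepsilon$ in absolute value. The set of such entries in $U\times U'$ is determined by $W$ and by the signs of edges outside $U\times U'$. By Lemma 2.2(i), it contains $o(N)$ edges. These edges contribute $o(N)$, because the entries are bounded by $1+D_e/d$ and $\mathbb E\sum_{e\in E}(D_e/d)^2=O(N)$. The remaining edges between $U$ and $U'$ contribute $O(\sqrt\varepsilon N)$.

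We have omitted the edges inside parts and, for $uw\in U\times U'$, the summands with middle vertex in $U\cup U'$. Their total contribution is bounded by a quantity independent of the colorings, with expectation $O(N/k)$. Let $k\to\infty$ after $n\to\infty$. ∎

## 3. Reduction to a spin glass model

For a triangle $T$ with edges $e,f,f'$, put
$$q_T(\sigma)=\sigma_e\sigma_f+\sigma_f\sigma_{f'}+\sigma_{f'}\sigma_e .$$
The indicator that $T$ is monochromatic is $(1+q_T)/4$. Therefore
$$\operatorname{mono}(\sigma)=\frac{t(G)}4-\frac{\sqrt{2d}}4H(\sigma),\qquad H(\sigma)=-\frac1{\sqrt{2d}}\sum_Tq_T(\sigma), \tag{3.1}$$
where $T$ ranges over the triangles of $G$. Write $H=H_0-\Lambda$, with
$$H_0=-\frac1{\sqrt{2d}}\sum_v\sum_{u<w}B_{uw}X_{uv}X_{vw}=\frac12\sum_{e\in E}\sigma_eh_e,$$
$$\Lambda=\frac p{\sqrt{2d}}\sum_v\sum_{u<w}X_{uv}X_{vw}=\frac p{\sqrt{2d}}\Big(\frac12\|X\mathbf 1\|^2-|E|\Big).$$
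The term $\Lambda$ is the one that appears in Goodman's identity. It satisfies $\Lambda\ge-p|E|$.

Take independent standard Gaussians $g_T$, indexed by all triples of vertices. Define the process
$$H_g(\sigma)=\frac1{\sqrt{2d}}\sum_Tg_Tq_T(\sigma),\qquad\text{with covariance}\qquad \Gamma(\sigma,\sigma')=\frac1{2d}\sum_Tq_T(\sigma)q_T(\sigma').$$
Lemma 2.3 and the usual bound on Gaussian maxima give
$$\mathbb E\max_\sigma|H_0|\le CN,\qquad \mathbb E_g\max_\sigma|H_g|\le C(|E|+t(G)/d), \tag{3.2}$$
and the last bound has second moment $O(N^2)$.

To keep track of discrepancy, we use configurations $\omega=(\sigma,x,x')$ with $x,x'\in\{\pm1\}^n$, and put $V(\omega)=x^{\mathsf T}Xx'$. Fix $\beta>0$ and $\kappa\ge0$. For a function $f$ on a finite set, write $\operatorname{smax}f=\beta^{-1}\log\sum e^{\beta f}$.

**Proposition 3.1.** *We have*
$$\mathbb E\operatorname{smax}_\omega(H+\kappa V)=\mathbb E\operatorname{smax}_\omega(H_g-\Lambda+\kappa V)+o(N).$$

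The proof rests on an identity of Stein type. It says that the local field at a random pair behaves like a Gaussian variable, for every choice of colorings.

Fix $\ell$ and signings $X^1,\dots,X^\ell$. Define an array with entries in $\mathbb R^{3\ell}$ by
$$S=d^{-1/2}\big(X^jB,\;BX^j,\;X^jX^j\big)_{j\le\ell}.$$
For $u\ne w$, define the positive semidefinite matrix
$$\Theta_{uw}=\frac1d\sum_vs_vs_v^{\mathsf T},\qquad s_v=\big(X^j_{uv}A_{vw},\;A_{uv}X^j_{vw},\;X^j_{uv}X^j_{vw}\big)_{j\le\ell}.$$
Each coordinate $\Theta^{bc}$ of this array has the form $ZZ'/d$ for two signings $Z,Z'$.

**Lemma 3.2.** *Let $\mathcal Z$ be a deterministic family of $\exp(O(N))$ arrays with entries in $\mathbb R^\ell$. Let $\phi(S,\Theta,\zeta)$ be a fixed function, defined for positive semidefinite $\Theta$, such that $\phi$ and $\nabla_S\phi$ are bounded and Lipschitz. Let $b$ be a coordinate of type $X^jB$ or $BX^j$. Then whp, for all signings $X^1,\dots,X^\ell$ and all $\zeta\in\mathcal Z$,*
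$$\sum_{u\ne w}\Big[S^b_{uw}\,\phi-\sum_c\Theta^{bc}_{uw}\,\partial_c\phi\Big]=o(n^2),$$
*where $\phi$ and $\partial_c\phi=\partial\phi/\partial S^c$ are evaluated at $(S_{uw},\Theta_{uw},\zeta_{uw})$.*

*Proof.* By symmetry assume $S^b=X^1B/\sqrt d$. Constants in this proof depend on $\ell$ and $\phi$, but not on the integer $k$ introduced in Step 2.

*Step 1: separating the large part.* Choose models $W^j$ and put $Y^j=X^j-pW^j$. For $I\subset[n]$ define
$$S'_I=d^{-1/2}\big(Y^j\Pi_IB,\;B\Pi_IY^j,\;Y^j\Pi_IY^j\big)_{j\le\ell},\qquad a_I=d^{-1/2}X^1\Pi_IB .$$
By (2.1) and the degree bound,
$$|S'_I|_2+|a_I|_2\le C\sqrt{|I|/n}. \tag{3.3}$$
Put $S'=S'_{[n]}$ and $\hat S=d^{-1/2}(0,0,p^2W^jW^j)_{j\le\ell}$. By (2.1), $|S-\hat S-S'|_2=O(\sqrt p)$.

By (2.2), there is an array $\hat\Theta$, determined by boundedly many members of $\mathcal W$, with $|\Theta-\hat\Theta|_2=o(1)$. Projecting onto the positive semidefinite cone, we may assume that its entries are positive semidefinite. Since $|S^b|_2$ and $|\Theta|_2$ are bounded, we may replace $\phi$ and its gradient by $\phi_{uw}(S'_{uw})$ and $\nabla\phi_{uw}(S'_{uw})$, where
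$$\phi_{uw}(\cdot)=\phi(\hat S_{uw}+\cdot\,,\hat\Theta_{uw},\zeta_{uw}).$$
The functions $\phi_{uw}$ are specified by $\zeta$ and the members of $\mathcal W$ used. We call these choices the *data*. They range over a deterministic set of size $\exp(O(N))$.

*Step 2: blocks.* Split $[n]$ into $k$ nearly equal parts. Then $S^b=\sum_Ia_I$ and $\Theta=\sum_I\Theta_I$, where $\Theta_I$ retains the terms with $v\in I$. The sum in the lemma splits according to triples of parts $(U,I,U')$ with $u\in U$ and $w\in U'$.

Whp, for all triples,
$$\|\Pi_Ua_I\Pi_{U'}\|_F\le d^{-1/2}\|\Pi_UX^1\Pi_I\|_F\|\Pi_IB\Pi_{U'}\|\le Cnk^{-3/2}.$$
The at most $3k^2$ triples with a repeated part therefore contribute $O(n^2k^{-1/2})$ to the first term. They contribute $O(n^2/k)$ to the second, by counting paths of length two.

Now let $U,I,U'$ be distinct, and put $S''=S'-S'_I$. On $U\times U'$ expand
$$\phi_{uw}(S')=\phi_{uw}(S'')+\nabla\phi_{uw}(S'')\cdot S'_I+r_I,\qquad |r_I|\le C\min(|S'_I|,|S'_I|^2). \tag{3.4}$$
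We multiply by $a_I$ and treat the three terms in turn.

*Step 3: the constant term.* Let $J\subset I$. Let $\Phi$ be a matrix supported on $U\times U'$ and determined by the data and the signed edges outside $U\times J$. Then
$$\sum_{u,w}(a_J)_{uw}\Phi_{uw}=d^{-1/2}\sum_{u\in U,\,v\in J}X^1_{uv}(\Phi B)_{uv}.$$
The matrix $\Phi B\Pi_J$ involves $B$ only on $U'\times J$. Given the edges outside $U\times J$, it therefore ranges over a family of size $\exp(O(N))$. Lemma 2.2(ii) gives
$$\sum_{u,w}(a_J)_{uw}\Phi_{uw}=o\big(\sqrt{N/d}\,\|B\|\,\|\Phi\|_F\big)=o(n\|\Phi\|_F). \tag{3.5}$$
Taking $J=I$ and $\Phi_{uw}=\phi_{uw}(S''_{uw})$ shows that the first term of (3.4) contributes $o(n^2)$.

*Step 4: the linear term.* Let $J$ be a uniformly random subset of $I$. Entrywise,
$$a_I\,S'^c_I=\sum_{v\in I}a_{\{v\}}S'^c_{\{v\}}+4\,\mathbb E_J\big[a_J\,S'^c_{I\setminus J}\big].$$
For fixed $J$, apply (3.5) with $\Phi=\partial_c\phi(S'')\circ S'^c_{I\setminus J}$, restricted to $U\times U'$. This matrix has Frobenius norm $O(n)$, so the resulting sum is whp $o(n^2)$, at a rate independent of $J$. On the event where (3.3) holds, the sum is $O(n^2)$ for every $J$. By Fubini's theorem, its average over $J$ is whp $o(n^2)$.

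For the diagonal terms, $Y^j=X^j+O(p)$ and $B=A+O(p)$ entrywise. Hence
$$d\,\big(a_{\{v\}}S'^c_{\{v\}}\big)_{uw}=s_v^bs_v^c+O\big(pA_{uv}A_{vw}+p^2A_{uv}\big).$$
After division by $d$, the errors sum to $O(pn^2)$. The linear term thus contributes $\sum_{u,w}\sum_c\Theta_I^{bc}\,\partial_c\phi(S'')+o(n^2)$.

Whp $|A\Pi_IA/d|_2\le C/k$, and this matrix dominates each coordinate of $\Theta_I$. By (3.3), replacing $S''$ by $S'$ costs $O(n^2k^{-1/2})$ in total over all triples.

*Step 5: the remainder.* Put $\lambda=k^{-1/4}$. We claim that whp, for all $I$ and $X^1$,
$$\sum_{u,w\notin I,\ u\ne w}\big(|(a_I)_{uw}|-\lambda\big)_+^2\le Cn^2k^{-3/2}. \tag{3.6}$$
Fix $u\notin I$. Condition on $\partial u\cap I$, of size at most $2np/k$, and fix the signs of the corresponding edges. The variables $\xi_w=(a_I)_{uw}$, for $w\notin I\cup\{u\}$, are independent and centered. Their variances are at most $2/k$, and for large $n$ their fourth moments are at most $C/k^2$.

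If $|\partial w\cap\partial u\cap I|\le3d$, then $|\xi_w|\le5\sqrt d$. Bernstein's inequality gives $\mathbb P(|\xi_w|\ge z)\le2e^{-z^2/8}$ for $z\le5\sqrt d$. The variables
$$(|\xi_w|-\lambda)_+^2\,\mathbf 1\{|\partial w\cap\partial u\cap I|\le3d\}$$
are therefore independent and uniformly subexponential, with means at most $\mathbb E\xi_w^4/\lambda^2\le Ck^{-3/2}$. Their sum is at most $Cnk^{-3/2}$, except with probability $e^{-c_kn}$ for some $c_k>0$. Since $p\to0$, this survives a union bound over $u$ and the at most $2^{2np}$ sign choices.

The excluded pairs contribute at most $C\sum_{u\ne w}d^{-1}D_{uw}^2\mathbf 1\{D_{uw}>3d\}$, which has expectation $o(n^2)$. This proves (3.6).

Now use $|a_I|\le\lambda+(|a_I|-\lambda)_+$, together with (3.3), (3.4) and (3.6). The total contribution of the remainders is at most
$$Cn^2k\big(\lambda k^{-1}+k^{-3/4}k^{-1/2}\big)=O(n^2k^{-1/4}).$$
Letting $k\to\infty$ after $n\to\infty$ completes the proof. ∎

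*Proof of Proposition 3.1.* For $\theta\in[0,\pi/2]$ put
$$\mathcal H_\theta=\cos\theta\,H_0+\sin\theta\,H_g-\Lambda+\kappa V .$$
Let $\langle\cdot\rangle$ denote the average over independent samples $\omega,\omega'$ from the Gibbs measure proportional to $e^{\beta\mathcal H_\theta}$. The derivative of $\mathbb E\operatorname{smax}\mathcal H_\theta$ is $-\sin\theta\,\mathbb E\langle H_0\rangle+\cos\theta\,\mathbb E\langle H_g\rangle$, which is $O(N)$ uniformly in $\theta$. Gaussian integration by parts gives
$$\mathbb E\langle H_g\rangle=\beta\sin\theta\;\mathbb E\langle\Gamma(\sigma,\sigma)-\Gamma(\sigma,\sigma')\rangle .$$
By dominated convergence, it suffices to prove for each fixed $\theta$ that
$$\mathbb E\langle H_0\rangle=\beta\cos\theta\;\mathbb E\langle\Gamma(\sigma,\sigma)-\Gamma(\sigma,\sigma')\rangle+o(N). \tag{3.7}$$

*Step 1: adding an edge.* Let $e=uw\notin E$. Adding $e$ with color $s\in\{\pm1\}$ increases $\mathcal H_\theta(\omega)$ by
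$$\Delta_e(\omega,s)=\cos\theta\,(sh_e+y_e)+\frac{\sin\theta}{\sqrt{2d}}\sum_{v\in\partial u\cap\partial w}g_{uvw}\,q_{uvw}(\sigma,s)+s\zeta_e,$$
where
$$y_e=-\frac{(X^2)_{uw}}{\sqrt{2d}},\qquad \zeta_e=-\frac{p\,((X\mathbf 1)_u+(X\mathbf 1)_w)}{\sqrt{2d}}+\kappa(x_ux'_w+x_wx'_u).$$
The array $\zeta$ ranges over a deterministic family of size $\exp(O(n\log n))=\exp(o(N))$.

Let $\mathbf E$ denote expectation when $e$ is a uniform pair and $G$ is conditioned on $e\notin E$. For any function $f$,
$$\mathbb E\sum_{e\in E}f(G,e)=p\tbinom n2\,\mathbf Ef(G+e,e),\qquad \mathbb E\sum_{e\notin E}f(G,e)=(1-p)\tbinom n2\,\mathbf Ef(G,e). \tag{3.8}$$
Extend $\langle\cdot\rangle$ by making $s$ uniform and independent. The Gibbs measure of $G+e$ then has density
$$L=e^{\beta\Delta_e}/\langle e^{\beta\Delta_e}\rangle$$
with respect to this extended measure.

*Step 2: the density is uniformly integrable.* By Jensen's inequality,
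$$\langle L\log L\rangle\le\beta\big(\langle L\Delta_e\rangle-\langle\Delta_e\rangle\big).$$
Summing the increments over the edges of a graph, each computed with that edge removed, gives
$$\sum_{e\in E}\Delta_e=3\cos\theta\,H_0+3\sin\theta\,H_g-(2+\cos\theta)\Lambda+\kappa V .$$
By (3.2), (3.8) and $\Lambda\ge-p|E|$, it follows that $\mathbf E\langle L\Delta_e\rangle\le C$.

Next, the uniform average of $\mathcal H_\theta$ is zero, so $\langle\mathcal H_\theta\rangle\ge0$. With (3.2), this gives $\mathbb E\langle\Lambda\rangle\le CN$. The Gaussians in $\Delta_e$ are independent of the Gibbs measure of $G$, so $\mathbf E\langle\Delta_e\rangle=\cos\theta\,\mathbf E\langle y_e\rangle$. Since
$$-\sum_{e\notin E}y_e=\frac{1-p}{p}\Lambda+H_0,$$
(3.8) gives $-\mathbf E\langle\Delta_e\rangle\le C$. We conclude that $\mathbf E\langle L\log L\rangle\le C$, and hence
$$\mathbf E\langle L\mathbf 1\{L>K\}\rangle\le C/\log K\qquad(K\ge2). \tag{3.9}$$

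Draw $\omega^1,\dots,\omega^\ell$ independently from the Gibbs measure of $G$, and put
$$\pi(j,s)=\frac{e^{\beta\Delta_e(\omega^j,s)}}{\sum_{i,s'}e^{\beta\Delta_e(\omega^i,s')}} .$$
Let $f$ be a function of two configurations on $G+e$ with $|f|\le1$, possibly depending on $G$ and $e$. We claim that its $\pi^{\otimes2}$-average and its Gibbs average on $G+e$ differ in $L^1(\mathbf E)$ by at most $\delta_\ell$, where $\delta_\ell\to0$ does not depend on $n$ or $f$.

Indeed, $\pi$ is the normalization of the empirical measure with weights $L(\omega^j,s)/(2\ell)$. By (3.9), truncating $L$ at $K$ changes both this measure and its population counterpart by $O(1/\log K)$ in expected total variation. After truncation, a second moment calculation bounds the sampling error, for the total mass and for the two-sample average, by $O(K^2/\sqrt\ell)$. Taking $K=\ell^{1/8}$ proves the claim.

*Step 3: integration by parts.* Fix $M\ge1$ and a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[-M,M]$, supported on $[-2M,2M]$, and with $|\chi'|\le C/M$. Form $S$ and $\Theta$ from the $\ell$ samples. Then
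$$h^j:=h_e(\sigma^j)=-\big(S_e^{(j,1)}+S_e^{(j,2)}\big)/\sqrt2 .$$
Let $t_{j,s}\in\mathbb R^{3\ell}$ equal $(s,s,1)/\sqrt2$ in the $j$th triple of coordinates and $0$ elsewhere. We can write
$$\Delta_e(\omega^j,s)=t_{j,s}\cdot(-\cos\theta\,S_e+\sin\theta\,z)+s\zeta_e(\omega^j),$$
where $z\sim\mathcal N(0,\Theta_e)$ conditionally on $G$, $e$ and the samples. Define
$$\phi_j(S,\Theta,\zeta)=\chi(h^j)\,\mathbb E_z\sum_ss\,\pi(j,s).$$
The weights $\pi(j,s)$ have bounded derivatives of every order in $(S,z,\zeta)$. By Gaussian interpolation in $\Theta$, the function $\phi_j$ satisfies the hypotheses of Lemma 3.2.

For colorings $\sigma,\sigma'$ of a graph containing $e=uw$, put
$$\gamma_e(\sigma,\sigma')=\frac1{2d}\sum_{v\in\partial u\cap\partial w}\sigma_{uw}(\sigma_{uv}+\sigma_{vw})\,q_{uvw}(\sigma').$$
Then $|\gamma_e|\le3D_e/d$ and $\sum_{e\in E}\gamma_e=2\Gamma$.

Apply Lemma 3.2 to $\phi_j$ with $b=(j,1)$ and $b=(j,2)$, and sum over $j$. Differentiating the weights gives
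$$\begin{aligned}\mathbf E\sum_{j,s}\pi(j,s)\,s\,h^j\chi(h^j)=\beta\cos\theta\;\mathbf E\sum_{j,s}\pi(j,s)\chi(h^j)\Big[&\gamma_e\big((\sigma^j,s),(\sigma^j,s)\big)\\&-\sum_{i,s'}\pi(i,s')\,\gamma_e\big((\sigma^j,s),(\sigma^i,s')\big)\Big]+O(1/M)+o(1).\end{aligned}$$
The error $O(1/M)$ comes from $\chi'$. It is uniform in $\ell$ because the weights sum to one. We may pass from Lemma 3.2 to the expectation $\mathbf E$ because the integrands are $O(M+D_e/d)$, hence bounded in $L^2$, and edges form an $O(p)$ fraction of all pairs.

Let $n\to\infty$ and then $\ell\to\infty$, using the claim in Step 2 and the $L^2$ bound on $D_e/d$. By (3.8),
$$\mathbb E\sum_{e\in E}\langle\sigma_eh_e\chi(h_e)\rangle=\beta\cos\theta\;\mathbb E\sum_{e\in E}\big\langle\chi(h_e(\sigma))\,[\gamma_e(\sigma,\sigma)-\gamma_e(\sigma,\sigma')]\big\rangle+O(N/M)+o(N).$$
By Lemma 2.3, at most $CN/M$ edges have $|h_e|>M$. Removing $\chi$ therefore costs $O(N/\sqrt M)+o(N)$ on each side, by Lemma 2.3 on the left and by Cauchy–Schwarz on the right. Letting $M\to\infty$ and dividing by two proves (3.7). ∎

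## 4. Optimizing the Gaussian model

We use the following standard consequence of Gaussian interpolation. If centered Gaussian processes $\xi,\eta$ on a finite set satisfy $\mathbb E(\xi_a-\xi_b)^2\le\mathbb E(\eta_a-\eta_b)^2+\delta$ for all $a,b$, then
$$\mathbb E\operatorname{smax}\xi\le\mathbb E\operatorname{smax}\eta+\beta\delta/4 . \tag{4.1}$$

We first bound the response of the SK model to an arbitrary external field.

**Lemma 4.1.** *For every $m$ and every $b\in\mathbb R^m$,*
$$\mathbb E\operatorname{smax}_\tau\big(\mathrm{SK}_m(\tau)+b\cdot\tau\big)\le m\mathcal P(\beta)+\tfrac12\|b\|^2 .$$

*Proof.* Let $\alpha$ be the distribution function of the Parisi measure of the SK model at inverse temperature $\beta$ and zero field. Let $\Phi$ solve
$$\partial_t\Phi+\tfrac{\beta^2}2\big(\Phi_{xx}+\alpha(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x .$$
In Guerra's interpolation [14], the external fields affect only the decoupled endpoint. It therefore bounds $\beta$ times the left side of the lemma by
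$$\sum_i\Phi(0,\beta b_i)-\frac{m\beta^2}2\int_0^1t\,\alpha(t)\,dt .$$
For $b=0$ this equals $m\beta\mathcal P(\beta)$, by [20]. Since $\Phi(0,\cdot)$ is even, it suffices to show $\Phi_{xx}(0,x)\le1/\beta$.

Auffinger and Chen [2, Theorem 1] prove that $0$ lies in the support of the Parisi measure. Their stability inequality [2, Proposition 3 and Theorem 5] holds at every point of the support, and at $0$ it reads $\beta^2\Phi_{xx}(0,0)^2\le1$.

It remains to check that $\Phi_{xx}(0,\cdot)$ is largest at $0$. If $\alpha$ is a step function, $f=\Phi_{xxx}$ solves
$$\partial_tf+\tfrac{\beta^2}2\big(f_{xx}+2\alpha\Phi_xf_x+6\alpha\Phi_{xx}f\big)=0 .$$
The coefficients and $f$ are bounded, $f(t,0)=0$, and $f(1,x)\le0$ for $x\ge0$. The maximum principle gives $f\le0$ for $x\ge0$. General $\alpha$ follows by approximation, since the spatial derivatives converge uniformly [2, Proposition 1]. ∎

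The next lemma and its proof are the zero-field case of the concavity argument in [1]. We include the proof for completeness.

**Lemma 4.2.** *For a Hamiltonian $\sum_{i<j}\sqrt{v_{ij}}\,g_{ij}\tau_i\tau_j$ on $\{\pm1\}^m$, the quantity $\mathbb E\operatorname{smax}$ is concave in the variances $(v_{ij})$.*

*Proof.* Absorb $\beta$ into the variances. By continuity, assume they are positive. Along a segment, write the Hamiltonian as $\mathcal H=\sum a_{ij}(t)g_{ij}\tau_i\tau_j$, with $a_{ij}^2$ affine in $t$, so that $a_{ij}\ddot a_{ij}=-\dot a_{ij}^2$. Let $Z$ be the partition function. For two Gibbs samples $\tau,\tau'$, put $\xi=\dot{\mathcal H}(\tau)-\dot{\mathcal H}(\tau')$. Differentiating twice and integrating the term $\langle\ddot{\mathcal H}\rangle$ by parts gives
$$\frac{d^2}{dt^2}\mathbb E\log Z=\frac12\,\mathbb E\big\langle\xi^2-\|\nabla_g\xi\|^2\big\rangle .$$
Given $\tau,\tau'$, the density of $g$ is proportional to
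$$\exp\big(-\|g\|^2/2+\mathcal H(\tau)+\mathcal H(\tau')-2\log Z\big).$$
This density is invariant under $g_{ij}\mapsto g_{ij}\tau_i\tau_j\tau'_i\tau'_j$, which changes the sign of $\xi$. Thus $\xi$ is conditionally centered. As $\log Z$ is convex in $g$, the Brascamp–Lieb inequality [4] bounds the conditional variance of $\xi$ by $\|\nabla_g\xi\|^2$. ∎

**Proposition 4.3.** *Whp over $G$,*
$$N\big(\mathcal P(\beta)-o(1)\big)\le\mathbb E_g\operatorname{smax}_\omega(H_g-\Lambda+\kappa V)\le N\big(\mathcal P(\beta)+4\kappa^2+o(1)\big).$$

*Proof.* Fix $G$ satisfying the estimates of Section 2, and put $m=|E|=(1+o(1))N$. The $4^n$ choices of $x,x'$ affect $\operatorname{smax}$ by $O(n)=o(N)$, so we may maximize over them.

*Step 1: the covariance.* For colorings $\sigma,\sigma'$, let $\rho_e=\sigma_e\sigma'_e$ and $R=X\circ X'$. Expanding $q_T(\sigma)q_T(\sigma')$ gives
$$\Gamma(\sigma,\sigma')=\frac1{2d}\sum_Tq_T(\rho)+\frac1{2d}\sum_{u,w}R_{uw}(XX')_{uw}.$$
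The first term is $(\Lambda(\rho)-H_0(\rho))/\sqrt{2d}$, and $|H_0|\le CN$. Lemma 2.4 applies to the second. Hence, uniformly for $\sigma,\sigma'\in\Omega_W$ and with $K=W^2/n$,
$$\Gamma(\sigma,\sigma')=\Gamma_\star(\sigma,\sigma')+\sum_{e\in E}K_e\rho_e+o(N),\qquad \Gamma_\star(\sigma,\sigma')=\frac{\frac12\|R\mathbf 1\|^2-m}{2np}. \tag{4.2}$$
Here $\Gamma_\star$ is the covariance of
$$H_\star(\sigma)=(2np)^{-1/2}\sum_v\sum_{u<w}g^v_{uw}X_{uv}X_{vw},$$
with independent standard Gaussians $g^v_{uw}$.

*Step 2: the lower bound.* Assign each edge independently to a uniformly random endpoint. Give a pair of edges at $v$ the variance $2/(np)$ if both are assigned to $v$, and variance $0$ otherwise. The expected variance is $1/(2np)$, as in $H_\star$.

For all but an $o(1)$ fraction of assignments, the resulting Hamiltonian is a sum of independent SK models, each on $(1+o(1))np/2$ spins and correctly normalized up to a factor $1+o(1)$. Its $\operatorname{smax}$ is nonnegative for every assignment. Lemma 4.2 and Jensen's inequality give
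$$\mathbb E\operatorname{smax}H_\star\ge N(\mathcal P(\beta)-o(1)).$$

Let $\Omega'$ consist of the colorings with $\|X\|\le\varepsilon np$ and $|\Lambda|\le pN$. A uniform coloring satisfies
$$\mathbb E\operatorname{tr}X^4\le Cn(np)^2=o((\varepsilon np)^4),\qquad \mathbb E|\Lambda|\le2pm/\sqrt{2d},$$
so it lies in $\Omega'$ with probability $1-o(1)$. By symmetry of the couplings, a Gibbs sample for $H_\star$ is uniform after averaging over the couplings. Hence, with probability $1-o(1)$, the set $\Omega'$ carries at least half of the Gibbs measure. Gaussian concentration, with variance $O(N)$, now gives
$$\mathbb E\operatorname{smax}_{\Omega'}H_\star\ge N(\mathcal P(\beta)-o(1)).$$
On $\Omega'$, (4.2) holds with $W=0$. By (4.1) we may replace $H_\star$ by $H_g$. Since $|\Lambda|=o(N)$ on $\Omega'$ and $\max_{x,x'}V\ge0$, the lower bound follows.

*Step 3: the cost of structure.* By (3.2), the colorings with $\Lambda>d^{1/4}N$ have negative expected $\operatorname{smax}$ for large $n$. Treat them as one class. Fix a class $\Omega_W$ containing a coloring with $\Lambda\le d^{1/4}N$. That coloring has $\|X\mathbf 1\|^2=o(n^2d)$. Therefore $\|W\mathbf 1\|=o(n^{3/2})$, and
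$$\sum_{u,w}K_{uw}=\|W\mathbf 1\|^2/n=o(n^2). \tag{4.3}$$

Let $\bar W$ be the spectral part of $W$ corresponding to eigenvalues larger than $\sqrt\varepsilon\,n$ in absolute value, and put $\mu=|\bar W|_2^2\le1$. Then $\|\bar W\|_*\le n/\sqrt\varepsilon$. Also $\bar W=Wf(W)W$ for a function $f$ bounded by $1/(\sqrt\varepsilon\,n)$, so the entries of $\bar W$ are at most $1/\sqrt\varepsilon$ in absolute value. For every $\sigma\in\Omega_W$,
$$\sum_{e\in E}\bar W_e\sigma_e=\tfrac12\langle X,\bar W\rangle=N\mu+o(N),\qquad V\le n\|X\|\le2N\sqrt\mu+o(N). \tag{4.4}$$

Next, $\|W^2\|_F\le\|\bar W\|_F^2+\sqrt\varepsilon\,n^2$, so $|K|_2\le\mu+\sqrt\varepsilon$. By (4.3), the average entry of the entrywise positive part $K^+$ is at most $\mu/2+o(1)$. We claim that
$$\sum_{e\in E}K_e^+\le N\mu/2+o(N),\qquad\sum_{e\in E}\bar W_e^2\le N\mu+o(N). \tag{4.5}$$
For fixed $W$, each sum has independent terms in $[0,1/\varepsilon]$ and mean at most $N$. It exceeds its mean by $\varepsilon N$ with probability at most $\exp(-\varepsilon^3N/C)$. Since $\varepsilon^3N\gg n/\varepsilon^2$, a union bound over $\mathcal W_0$ shows that we may assume (4.5) for every class under consideration.

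*Step 4: the upper bound.* Let $r=m^{-1}\sum_e\rho_e$. We have $\|R\mathbf 1\|^2\ge4m^2r^2/n$ and $\|A\mathbf 1\|^2=(1+o(1))n^3p^2$. Thus (4.2) gives, on $\Omega_W$,
$$\mathbb E_g\big(H_g(\sigma)-H_g(\sigma')\big)^2\le m(1-r^2)+2\sum_{e\in E}K_e^+(1-\rho_e)+o(N).$$
Apart from the error term, these are the increments of $\mathrm{SK}_m(\sigma)+\sum_e\sqrt{K_e^+}\,z_e\sigma_e$, where the $z_e$ are independent standard Gaussians.

Apply (4.1). Then add the linear function in (4.4), subtract its nearly constant value, and enlarge $\Omega_W$ to all colorings. Lemma 4.1 and (4.5) yield
$$\begin{aligned}\mathbb E_g\operatorname{smax}_{\Omega_W}H_g&\le\mathbb E\operatorname{smax}_\sigma\Big(\mathrm{SK}_m(\sigma)+\sum_e\big(\sqrt{K_e^+}\,z_e+\bar W_e\big)\sigma_e\Big)-N\mu+o(N)\\&\le m\mathcal P(\beta)+\frac12\sum_e\big(K_e^++\bar W_e^2\big)-N\mu+o(N)\\&\le N\big(\mathcal P(\beta)-\mu/4\big)+o(N).\end{aligned}$$
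The term $-\Lambda$ adds at most $o(N)$, and $\kappa V$ adds at most $2\kappa N\sqrt\mu+o(N)$. Since $2\kappa\sqrt\mu-\mu/4\le4\kappa^2$, the required bound holds for each class.

There are $\exp(o(N))$ classes. The $\operatorname{smax}$ over each is a function of $g$ with Lipschitz constant $O(\sqrt N)$, because $\Gamma(\sigma,\sigma)\le9t(G)/(2d)$. By Gaussian concentration, combining the classes costs $o(N)$. ∎

## 5. Proofs of the main results

*Proof of Theorems 1.1 and 1.3.* The middle quantity in Proposition 4.3 is nonnegative and, by (3.2), has second moment $O(N^2)$. Its bounds therefore hold also after averaging over $G$. Proposition 3.1 gives
$$N(\mathcal P(\beta)-o(1))\le\mathbb E\operatorname{smax}_\omega(H+\kappa V)\le N(\mathcal P(\beta)+4\kappa^2+o(1)).$$
The maximum differs from $\operatorname{smax}$ by at most $\beta^{-1}(|E|+2n)\log2$. Letting $\beta\to\infty$, we obtain
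$$N(\mathsf P_*-o(1))\le\mathbb E\max_\sigma\big(H+2\kappa N\operatorname{disc}(\sigma)\big)\le N(\mathsf P_*+4\kappa^2+o(1)). \tag{5.1}$$
Adding an edge $e$ changes this maximum by at most $3D_e/\sqrt{2d}+2\kappa$. By the Efron–Stein inequality, its variance is $O(Nd)=o(N^2)$. Hence (5.1) holds whp without the expectation.

We also have $\operatorname{Var}t(G)=O(n^3p^3+n^4p^5)$, so whp $t(G)=n^3p^3/6+o(n^{5/2}p^2)$. Finally,
$$\frac{\sqrt{2d}}4N=\frac{n^{5/2}p^2}{4\sqrt2}.$$
Theorem 1.1 now follows from (3.1) and (5.1) with $\kappa=0$.

For Theorem 1.3, apply (5.1) with $\kappa$ in an arbitrarily fine fixed grid in $[0,1]$. Since $\operatorname{disc}(\sigma)\le1+o(1)$, we may choose for each $\sigma$ the grid point nearest to $\operatorname{disc}(\sigma)/4$. This gives, whp and uniformly in $\sigma$,
$$H(\sigma)\le N\big(\mathsf P_*-\operatorname{disc}(\sigma)^2/4+o(1)\big).$$
Substituting into (3.1) completes the proof. ∎

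*Proof of Corollary 1.2.* For $p=c/\sqrt n$, the quantity $\limsup_n|\mathbb E\max H/N-\mathsf P_*|$ tends to zero as $c\to\infty$. Otherwise a diagonal choice of $c$ and $n$ would contradict (5.1). For fixed $c$, the variance bounds above still apply, and (3.1) gives the result. ∎

*Proof of Proposition 1.4.* Now $p$ is fixed. Put $Q=\sum_Tq_T$, so that $\operatorname{mono}=(t(G)+Q)/4$.

We use universality of the SK model [5]. Replacing the Gaussian couplings by i.i.d. bounded variables with mean zero and variance one changes the expected maximum of $\mathrm{SK}_m$ by $o(m)$. The interpolation proof applies equally to the maximum over any deterministic subset of the cube. These maxima concentrate by the Efron–Stein inequality.

The decomposition in Section 3 gives
$$Q(\sigma)\ge\sum_v\ \min_{x\in\{\pm1\}^{\partial v}}\ \sum_{\substack{u<w\\u,w\in\partial v}}B_{uw}x_ux_w\;-\;p|E| .$$
Conditioning on $\partial v$, each minimum has expectation $-(\mathsf P_*+o(1))\sqrt{p(1-p)}\,(np)^{3/2}$. Also $\operatorname{Var}(\min Q)=O(n^4)$ by Efron–Stein. This proves the upper bound.

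For the lower bound, the optimizer of the Gaussian SK model is uniform up to a global sign. Restricting to $|\mathbf 1\cdot\tau|\le n^{2/3}$ therefore does not change its limiting ground state energy. By universality, whp some $\tau$ in this set satisfies
$$\tfrac12\tau^{\mathsf T}B\tau=-(\mathsf P_*+o(1))\sqrt{p(1-p)}\,n^{3/2}.$$
For $\sigma_{uv}=\tau_u\tau_v$ we have $Q=\sum_{u<w}A_{uw}D_{uw}\tau_u\tau_w$. With $b=B\mathbf 1$,
$$D_{uw}=(n-2)p^2+p(b_u+b_w-2B_{uw})+(B^2)_{uw}.$$
Whp $\|B\|=O(\sqrt n)$, $\|b\|=O(n)$ and $\|A\tau\|=O(n^{7/6})$. It follows that
$$Q=\tfrac12np^2\,\tau^{\mathsf T}B\tau+\tfrac12\tau^{\mathsf T}(B\circ B^2)\tau+O(n^{7/3}).$$

In the expansion of $\mathbb E\operatorname{tr}(B\circ B^2)^4$, a nonzero term uses each edge at least twice. It thus corresponds to a connected graph with at most six edges, each lying in a triangle. Such a graph has at most five vertices, so the expectation is $O(n^5)$. Whp, therefore, $n\|B\circ B^2\|=o(n^{5/2})$, and
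$$Q=-(\mathsf P_*+o(1))\sqrt{1-p}\;n^{5/2}p^{5/2}.$$
This is the lower bound. ∎
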